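# MODULARITY FINDS FIVE COMMUNITIES IN RANDOM HETEROGENEOUS STAR NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The modularity function of Zhang and Chen compares a heterogeneous network with a uniformly random network having the same degrees of every type, and it chooses the number of communities by itself. We ask which number it chooses when the network is drawn from that null model. We consider star networks, in which one numerous type of node is linked to one or more smaller types. When the degrees grow, the answer is five. We find the maximum modularity with an explicit constant, and show that every near maximizer has five communities of asymptotically equal size that cover almost the whole network. Under further conditions the number is exactly five. Five communities also appear in blockmodels whose true communities can be recovered on the smaller side without error.

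## 1. Introduction

Modularity maximization (Newman and Girvan, 2004) is a widely used approach to community detection, in part because the user need not supply the number of communities. Barber (2007) adapted it to bipartite networks. Zhang and Chen (2018) extended it to *heterogeneous networks*, which have several types of nodes. Their null model is uniform over the networks with prescribed degrees of each type.

Both datasets analyzed by Zhang and Chen are *star networks* (Sun et al., 2009), meaning that every edge joins a node of one central type to a node of another type. Papers are linked to authors and conferences, and movies are linked to users and genres. In many star networks the central type is by far the largest, as when a growing collection of documents is indexed by fixed vocabularies. To interpret the communities found in such a network, one should know what the method returns under its own null model.

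For homogeneous networks, Guimerà et al. (2004) observed that random graphs can have high modularity. Reichardt and Bornholdt (2006) assumed equal community sizes and used nonrigorous spin glass calculations to predict a maximum of $0.97/\sqrt d$ at average degree $d$, attained with five communities. McDiarmid and Skerman (2020) proved that the order $d^{-1/2}$ is correct, and Rybarczyk and Sulkowska (2025) improved the constants. These bounds do not match, and they do not determine the number of communities. Agdur et al. (2023) proved a lower bound of the same order for deterministic graphs, under a degree condition that excludes unbalanced bipartite graphs.

This paper makes three contributions. First, we find the maximum modularity under the null model of an unbalanced star network, and show that no network with the same degrees has an asymptotically smaller maximum. Second, we prove that the maximizers have five equal communities, with no prior restriction on their number or sizes. The conclusion also holds for the Newman–Girvan modularity of an unbalanced random bipartite graph. Third, we show that the five communities persist in the presence of weak but recoverable community structure.

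Section 2 describes the model. Section 3 reduces the maximization to a Gaussian problem and states its solution. Section 4 gives the results for networks, and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2. Modularity Function for Star Networks

There are $L\ge2$ types of nodes. The $n_1$ nodes of type 1 are *central*. The $N=n_2+\cdots+n_L$ other nodes are *attributes*. For $l\ge2$, let $A^{[l]}$ be the bi-adjacency matrix between types 1 and $l$, with row sums $d_i^{[l]}$ and total $m^{[l]}$. For an attribute $v$ of type $l$, let $\pi_v$ be its degree divided by $m^{[l]}$.

### 2.1. Null Model

The null model is the uniform distribution on simple star networks with prescribed row and column sums for every $A^{[l]}$. We fix $L$ and a constant $C$, let $n_1\to\infty$, and assume the following.

- **(C1)** $d\le d_i^{[l]}\le Cd$ for all $i$ and $l$, where $d\to\infty$.
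- **(C2)** $N=o(n_1)$.
- **(C3)** $d^2\max_v\pi_v\to0$.

Condition (C2) allows the imbalance to grow arbitrarily slowly. Condition (C3) excludes dominant attributes but allows very uneven attribute degrees. It implies $d^2=o(n_l)$ for every $l\ge 2$.

### 2.2. Modularity Function

Let $e$ assign a community label to every node, with any number of labels. The modularity function of Zhang and Chen is

$$Q(e)=\frac2{L^2}\sum_{i=1}^{n_1}X_{i,e_i},\qquad X_{ij}=\sum_{l=2}^L\frac1{m^{[l]}}\sum_{v\text{ of type }l:\ e_v=j}\big(A^{[l]}_{iv}-d_i^{[l]}\pi_v\big).$$

The *shares* of community $j$ are the fractions of edge ends that it holds:

$$p_j^{[l]}=\sum_{v\text{ of type }l:\ e_v=j}\pi_v,\qquad q_j^{[l]}=\sum_{i:\ e_i=j}\frac{d_i^{[l]}}{m^{[l]}}.$$

We measure modularity on the scale

$$Q_0=\frac2{L^2}\sum_is_i,\qquad s_i^2=\sum_{l=2}^L\frac{d_i^{[l]}}{(m^{[l]})^2}.$$

This scale has order $d^{-1/2}$. If $d_i^{[l]}=d_l$ for all $i$, then $Q_0=2L^{-2}(\sum_l1/d_l)^{1/2}$.

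## 3. Modularity Maximization

Once the attributes are labeled, each central node should take the label with the largest score $X_{ij}$, as in Barber's algorithm. These scores behave like centered multinomial counts. For a finite probability vector $p$, we therefore define

$$F(p)=E\max_kG_k,\qquad G\sim N(0,\Sigma(p)),\quad\Sigma(p)=\operatorname{diag}(p)-pp^T.$$

When $p$ is uniform on $K$ points, $\sqrt K\,F(p)$ is the expected maximum of $K$ independent standard normal variables; see Michelen (2019). This gives the following values.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $F$ | 0.3989 | 0.4886 | 0.5147 | 0.5201 | 0.5173 | 0.5111 |

The value for $K=5$ is

$$c_*=\frac{\sqrt5}{2\pi^{3/2}}\arccos\Big(-\frac{23}{27}\Big)=0.52009\ldots$$

The difficulty is to exclude unequal vectors of arbitrary length, since $F$ is not concave. Paes Leme et al. (2025) give approximation schemes for related problems of allocating variance. Our problem has an exact solution.

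**Theorem 1.** *Every finite probability vector satisfies $F(p)\le c_*$. If $F(p)\to c_*$ along a sequence of vectors of arbitrary lengths, then the five largest entries tend to $1/5$.*

The proof removes the smallest entry of a maximizer and divides its mass equally among the others. With six or more positive entries, this would increase $F$. With five, stationarity forces the entries to be equal.

## 4. The Number of Communities

**Theorem 2.** *Assume (C1)–(C3).*

*(a) Every network with the prescribed degrees satisfies $\max_eQ(e)\ge(c_*-o(1))Q_0$.*

*(b) For every $\xi>0$ there are $\zeta,c>0$, depending only on $\xi$, $L$ and $C$, such that for large $n_1$ the following hold under the null model with probability at least $1-e^{-cn_1}$.*

1. *$\max_eQ(e)\le(c_*+\xi)Q_0$.*
2. *Every $e$ with $Q(e)\ge(c_*-\zeta)Q_0$ has five communities whose shares are all within $\xi$ of $1/5$.*
3. *Every division of the attributes into five classes with shares within $\zeta$ of $1/5$ extends to an assignment with $Q(e)\ge(c_*-\xi)Q_0$.*

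Thus $\max_eQ(e)/Q_0\to c_*$ in probability. Near optimality determines the number and sizes of the large communities, while it says nothing about which attributes belong together. By part (a), a modularity of about $c_*Q_0$ is forced by the degrees alone.

Theorem 2 permits additional communities of vanishing total share. The next result removes them.

**Theorem 3.** *Assume (C1)–(C3). Suppose also that attributes of the same type have the same degree and that $N^3\log n_1=o(n_1)$. Under the null model, with probability tending to one, every maximizer of $Q$ places the attributes in exactly five communities.*

A community without attributes contains no edge and contributes nothing to $Q$.

For $L=2$, the function $2Q$ is Barber's modularity. Ignoring the node types does not change the answer.

**Corollary 1.** *Let $L=2$ and assume (C1)–(C3). Under the null model, the maximum Newman–Girvan modularity is $(c_*+o_P(1))\sum_i(d_i^{[2]})^{1/2}/m^{[2]}$. Every maximizer has five communities with all shares $1/5+o_P(1)$.*

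The exponential bound in Theorem 2 also lets us leave the null model.

**Corollary 2.** *Let the $A^{[l]}_{iv}$ be independent Bernoulli variables with means in $[\rho_l(1-\theta),\rho_l(1+\theta)]$, where $2d\le n_l\rho_l\le Cd$. Suppose that $\log n_1=o(d)$, $d^2=o(n_l)$ for all $l$, $N=o(n_1)$ and $d\theta^2\to0$. Then every maximizer of $Q$ has five communities with all shares $1/5+o_P(1)$.*

For example, take a bipartite blockmodel with two equal communities, $n_1=t^3$, $n_2=t$, and edge probabilities $t^{-2/3}(1\pm t^{-1/4})$. Two attributes have on average $t^{5/3}\pm t^{7/6}$ common neighbors, according to whether their communities agree. By Chernoff's inequality, all deviations are $O(t^{5/6}\sqrt{\log t})$ with probability tending to one. Thresholding these counts recovers the two attribute communities exactly, yet modularity reports five. This example lies outside the consistency theorem of Zhang and Chen, which assumes balanced types and a fixed signal.

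## 5. Discussion

The number predicted by Reichardt and Bornholdt is provably correct for unbalanced star networks. The imbalance makes the entropy of the attribute labels negligible, so no spin glass problem has to be solved. Our argument does not cover types of comparable size or Erdős–Rényi graphs.

Some condition on $d$ is necessary. If $L=2$ and every central node has one neighbor, each attribute forms its own community with its neighbors. The two datasets of Zhang and Chen have small central degrees of some types and large attribute types, so our theorems do not apply to them. Also, five equal communities beat six by only about 0.5%. Other numbers may therefore occur at moderate degrees, or when a heuristic stops short of the maximum. Finding the optimal number for each fixed degree is a natural next problem.

# Supplementary Material

## S1. Proof of Theorem 1

The notation of this section is local to it. We use two published results on centered Gaussian vectors.

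**Sudakov–Fernique inequality** (Adler and Taylor, 2007). *If $\operatorname{Var}(Y_j-Y_k)\le\operatorname{Var}(Y'_j-Y'_k)$ for all $j,k$, then $E\max Y\le E\max Y'$.*

**Propeller inequality** (Heilman et al., 2013, Theorem 1.2). *In $\mathbb R^4$, $(E\max Y)^2\le\frac9{8\pi}\sum_kEY_k^2$.*

The published proof of the second result is computer assisted. All numbers below are evaluations of explicit formulas.

Let $\Psi(p)=\sum_kp_k(1-5p_k)^2\in[0,16]$. Note that $\Psi\to0$ if and only if the five largest entries tend to $1/5$. We prove two claims.

- **Claim 1.** There is an absolute $\kappa_0>0$ such that, for $0\le\kappa\le\kappa_0$, every maximizer of $F+\kappa\Psi$ over vectors of a given length at least five has exactly five positive entries.
- **Claim 2.** For $\kappa=0$, these entries are equal.

The claims give $F\le c_*$. By compactness of the set of vectors of length five, they also give $\sup_p(F+\kappa\Psi)=c_*+o(\kappa)$ as $\kappa\downarrow0$. Hence $F\to c_*$ implies $\Psi\to0$, which proves the theorem.

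### S1.1. Stationarity

Let $p$ be a maximizer. Zero entries may be deleted because $\max G\ge0$. Write $p_1\ge\cdots\ge p_K=\epsilon>0$. For small $\kappa$ we have $F(p)>0.52$. If $K\le4$, then $\sum_k EG_k^2\le3/4$, and the propeller inequality gives $F(p)<0.519$. Thus $K\ge5$. Constants in $O(\cdot)$ will not depend on $K$.

Let $\tau$ be the index of the largest coordinate of $G$, and put

$$D_{jk}=\operatorname{Var}(G_j-G_k)=p_j+p_k-(p_j-p_k)^2,\qquad w_{jk}=\frac{P(G_j=\max G\mid G_j=G_k)}{\sqrt{2\pi D_{jk}}}>0.$$

For centered $Y$ jointly Gaussian with $G$, Gaussian integration by parts gives

$$E[Y;\tau=k]=\sum_{j\ne k}w_{jk}\operatorname{Cov}(Y,G_k-G_j),\qquad \mathrm d(E\max G)=\frac12\sum_{j<k}w_{jk}\,\mathrm dD_{jk}.\tag{S1.1}$$

In particular, $F=\sum_{j<k}w_{jk}D_{jk}$. Stationarity says that

$$\lambda_k:=\sum_{j\ne k}w_{jk}(1+2p_j-2p_k)=\lambda_K+O(\kappa)\quad\text{for all }k.\tag{S1.2}$$

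Let $V=\sum_{j<k}w_{jk}(p_j-p_k)^2$, so that $\sum_kp_k\lambda_k=F-V$. Let $v=\mathbf e_1-p$, where $\mathbf e_k$ denotes a coordinate vector. Since $\operatorname{Cov}(G_1,G)=p_1v$,

$$\frac{E[v_\tau G_1]}{p_1}=\sum_{j<k}w_{jk}(v_j-v_k)^2=\lambda_1+V=F+O(\kappa).$$

As $0\le v_\tau+p_1\le1$, the left side is at most $EG_1^+/p_1=\sqrt{(1-p_1)/(2\pi p_1)}$. This is below $0.516$ when $p_1\ge3/8$. Therefore

$$p_1\le3/8.\tag{S1.3}$$

It follows that $(p_j-p_k)^2\le\frac35D_{jk}$. Hence $V\le\frac35F$, and $\lambda_K\ge0.2$ for small $\kappa$.

### S1.2. Removing the Smallest Entry

Put $n=K-1$ and $\eta=\sqrt{K/n}-1$, so that $n\eta(2+\eta)=1$ and $1/2\le K\eta\le1$. Define $\tilde G_k=(1+\eta\epsilon/p_k)G_k$. Then

$$\operatorname{Var}(\tilde G_j-\tilde G_k)=D_{jk}+4\eta\epsilon+\eta^2\epsilon^2(p_j^{-1}+p_k^{-1})\le D_{jk}+2\epsilon/n.$$

The right side is the corresponding variance for $p'=(p_j+\epsilon/n)_{j<K}$. The Sudakov–Fernique inequality and maximality give

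$$E\max_{j<K}\tilde G_j\le F(p')\le F(p)+O(\kappa\epsilon).$$

On the other hand, (S1.1) gives $E\tilde G_\tau=F(p)+\eta\epsilon\sum_k\lambda_k$. Thus every random index $J<K$ satisfies

$$E[\tilde G_K-\tilde G_J;\tau=K]\ge K\eta\epsilon\lambda_K-O(\kappa\epsilon).\tag{S1.4}$$

Let $\sigma^2=\epsilon(1-\epsilon)$, $Z=G_K/\sigma$ and $\delta_j=p_j-\epsilon$. Regression on $Z$ gives

$$G_K-G_j=\frac{\sigma(1+\delta_j)}{1-\epsilon}(Z-Z_j),$$

where $(Z_j)_{j<K}$ is independent of $Z$. Let $J$ maximize $Z_j$. Then $\tau=K$ exactly when $Z>Z_J$. With $\varphi$ the standard normal density,

$$\sigma E[\varphi(Z_j);J=j]=\epsilon(1+\delta_j)w_{jK}.$$

Define

$$g(z)=\frac{E(Z-z)^+}{\varphi(z)}=\int_0^\infty ue^{-uz-u^2/2}\,du,\qquad\gamma_j=E[g(Z)\mid G_j=G_K=\max G].$$

We have

$$\tilde G_K-\tilde G_j=\eta(1-\epsilon/p_j)G_K+(1+\eta\epsilon/p_j)(G_K-G_j).$$

Substituting this in (S1.4) and integrating over $Z$ yields

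$$\sum_{j<K}w_{jK}(1+\delta_j)H(\epsilon,p_j,\gamma_j)\ge-O(\kappa),$$

where, with $\delta=b-\epsilon$,

$$\begin{aligned}H(\epsilon,b,\gamma)&=\eta\Big(1-\frac\epsilon b\Big)+\gamma\Big(1+\frac{\eta\epsilon}b\Big)\Big(1+\frac b{1-\epsilon}\Big)-K\eta\frac{1+2\delta}{1+\delta}\\&=\eta(1-\gamma)\frac\delta b+\gamma\frac{1+\eta+\delta}{1-\epsilon}-K\eta\frac{1+2\delta}{1+\delta}.\end{aligned}$$

The weights $w_{jK}(1+\delta_j)$ sum to at least $\lambda_K/2\ge0.1$. We may therefore fix $j<K$, with $b=p_j$, such that

$$H(\epsilon,b,\gamma_j)\ge-O(\kappa).\tag{S1.5}$$

The first expression shows that $H$ increases in $\gamma$, and that it is convex in $\epsilon$ for fixed $b$ and $\gamma$. Since $n\eta>0.472$,

$$H(0,b,\gamma)\le\gamma(1+b)-0.472\,\frac{1+2b}{1+b}<-0.006\tag{S1.6}$$

if $\gamma\le0.43$ and $b\le3/8$, or if $\gamma\le0.443$ and $b\le1/5$.

### S1.3. The Level of a Tie

We now bound $\gamma_j$. On the cone $G_j=G_K=\max G$, write $G=\sigma zy$. Here $y_j=y_K=1$ and $y_k=1-Ku_k$ otherwise, with $u$ in a standard simplex of dimension $m=K-3$. The conditional density of $Z$ is proportional to

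$$z^m\int e^{-z^2q(u)/2}\,du\quad(z>0),\qquad q=\sigma^2\sum_ky_k^2/p_k.\tag{S1.7}$$

The minimum of $q$ is attained at the interior point $y_k=-2p_k/(1-\epsilon-b)$. Its minimum $A$ and its mean $B$ over the simplex are

$$A=(1-\epsilon)\Big(1+\frac\epsilon b+\frac{4\epsilon}{1-\epsilon-b}\Big),\qquad B=(1-\epsilon)\Big(\frac{K(K+1)}n-\frac{\delta_j}b-s\sum_{k\ne j,K}\frac{\delta_k}{p_k}\Big),\tag{S1.8}$$

where $s=1+2K/(n(K-2))$ is the mean of $y_k^2$.

**Lemma S1.** *Suppose $A\le A_0$, $B\le B_0$ and $1<A_0<B_0$. Put $W_0=(B_0-A_0)(m+2)/m$ and $S(x)=\int_0^{\arctan\sqrt x}\sin^{m-1}t\,dt$. Then $\gamma_j\le Eg(\chi_{m+1}/\sqrt{B_0})$, and*

$$\gamma_j\le\Gamma:=\frac1{A_0-1}\left[A_0-\sqrt{A_0}\Big(\frac{W_0}{W_0+A_0-1}\Big)^{m/2}\frac{S(W_0+A_0-1)}{S(W_0/A_0)}\right].$$

*Proof.* For a random variable $Y$, write $\langle Y\rangle_t=E[Ye^{-tY}]/Ee^{-tY}$, which decreases in $t$. The logarithmic derivative of (S1.7) is $m/z-z\langle q\rangle_{z^2/2}$, with $u$ uniform. Since $g$ decreases, an upper bound on $\langle q\rangle_t$ gives an upper bound on $\gamma_j$ by likelihood ratio ordering. The bound $\langle q\rangle_t\le B_0$ proves the first assertion.

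Polar coordinates about the minimizer give $q=A+WU$, with $W$ and $U$ independent and $P(U\le x)=x^{m/2}$ on $[0,1]$. Integration by parts in $U$ gives

$$t\langle WU\rangle_t=\frac m2\Big(1-\frac{Ee^{-tW}}{Ee^{-tWU}}\Big).$$

Let $W_1=(B_0-A)/EU\ge\max(EW,W_0)$ and $x=Ee^{-tW}$. By Jensen's inequality, $x\ge e^{-tW_1}$ and $Ee^{-tWU}\le Ex^U$. The last ratio is thus at least $1/Ee^{tW_1(1-U)}$, which is its value when $W\equiv W_1$. Hence

$$\langle q\rangle_t\le A+W_1\langle U\rangle_{tW_1}\le A+(W_1-W_0)EU+W_0\langle U\rangle_{tW_0}=\langle A_0+W_0U\rangle_t.$$

So $\gamma_j$ is at most the mean $\Gamma$ of $g$ under the density proportional to $e^{-A_0z^2/2}\Lambda(z)$, where $\Lambda(z)=P(\chi_m^2\le W_0z^2)$.

To evaluate this mean, let $\bar\Phi$ be the standard normal tail and $R=\bar\Phi/\varphi$. The derivative of $Re^{-A_0z^2/2}$ is $-[A_0-(A_0-1)g]e^{-A_0z^2/2}$. Therefore

$$A_0-(A_0-1)\Gamma=\frac{\int Re^{-A_0z^2/2}\,d\Lambda}{\int e^{-A_0z^2/2}\Lambda\,dz}=\sqrt{A_0}\Big(\frac{W_0}{W_0+A_0-1}\Big)^{m/2}\frac{E\bar\Phi(\chi_m/\sqrt{W_0+A_0-1})}{E\bar\Phi(\chi_m/\sqrt{W_0/A_0})}.$$

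Finally, $E\bar\Phi(\chi_m/\sqrt x)$ is the Gaussian measure of a circular cone in $\mathbb R^{m+1}$, which is proportional to $S(x)$. ∎

We use the following values, rounded to four decimals.

| $K$ | 5 | 5 | 6 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $A_0$ | 9/4 | 1.87 | 5/2 | 9/4 | 12/5 | 7/3 | 16/7 | 9/4 |
| $B_0$ | 5.1 | 5.1 | 7 | 7 | 8 | 9 | 10 | 11 |
| $\Gamma$ | 0.4429 | 0.4290 | 0.4276 | 0.4202 | 0.4012 | 0.3824 | 0.3683 | 0.3573 |

### S1.4. Six or More Entries

Suppose $K\ge6$. By (S1.3), (S1.8) and $\sum_k\delta_k=1-K\epsilon$,

$$B\le K+1+(1-K\epsilon)\Big(\frac{K+1}n-\frac83(1-\epsilon)\Big)\le K+1.$$

For fixed $b$, the quantity $A$ increases in $\epsilon$, and $\epsilon\le\bar\epsilon:=\min\{b,(1-b)/n\}$. If $b\le1/K$, the values of $A$ and $H$ at $\bar\epsilon$ are at most their values at $\epsilon=b=1/K$. It is thus enough to bound them on the segment

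$$\epsilon=(1-\delta)/K,\qquad b=(1+n\delta)/K,\qquad0\le\delta\le3/8.\tag{S1.9}$$

On this segment,

$$A=\frac{n+\delta}K\Big(\frac{K+2}{K-2}+\frac{1-\delta}{1+n\delta}\Big).$$

This expression is convex for $\delta\in[0,1]$. Its values at $0$ and $1$ show that $A\le2n/(K-2)$. For $K=6$, the ranges $b\le1/4$ and $1/4\le b\le3/8$ correspond to $\delta\le1/10$ and $1/10\le\delta\le1/4$. In the second range, convexity gives $A\le2.21$.

For $K\ge11$ we use the first bound of Lemma S1. The quadratic $1-z+g(1)z^2$ agrees with $g$ at $0$ and is tangent to it at $1$. Since $g'''<0$, it dominates $g$ on $[0,\infty)$. Using $g(1)<0.3444$ and $E\chi_r\ge\sqrt{r-1/2}$ (Watson, 1959),

$$\gamma_j\le1-\sqrt{\frac{K-5/2}{K+1}}+0.3444\,\frac{K-2}{K+1}<0.417,$$

because the middle expression decreases in $K$. Together with the table, this gives $\gamma_j\le\gamma$, where

$$\gamma=\begin{cases}0.428,&K=6,\ b\le1/4,\\0.421,&K=6,\ b>1/4,\\0.417,&K\ge7.\end{cases}$$

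On the segment (S1.9),

$$\frac H{K\eta}=\frac{(1-\gamma)\delta}{1+n\delta}+\gamma\,\frac{1+\eta+\delta}{(2+\eta)^{-1}+\eta\delta}-\frac{1+2\delta}{1+\delta}.$$

For fixed $\gamma$ and $\delta$ this decreases in $K$. Indeed, $\eta<0.1$ decreases in $K$. In the middle fraction, the logarithmic derivative in $\eta$ exceeds $2/3$ for the numerator and is below $1/3$ for the denominator. We may therefore take $K=6$ and $\eta=\sqrt{1.2}-1$. Multiplying by $-\eta(5+\delta)(1+5\delta)(1+\delta)$ gives the cubic

$$[5\eta-\gamma(1+\eta)]+[31\eta-\gamma(7+\eta)]\delta+[51\eta-\gamma(11-\eta)]\delta^2+[9\eta-\gamma(5-\eta)]\delta^3.$$

| $\gamma$ | Range of $\delta$ | Lower bound for the cubic |
|---|---|---|
| 0.428 | $[0,1/10]$ | $0.008-0.079\delta+0.20\delta^2-1.25\delta^3$ |
| 0.421 | $[0,1/4]$ | $0.016-0.030\delta+0.27\delta^2-1.21\delta^3$ |
| 0.417 | $[0,3/8]$ | $0.020-0.001\delta+0.32\delta^2-1.19\delta^3$ |

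Each lower bound is positive on its closed range. By (S1.6) and convexity in $\epsilon$, we obtain $H(\epsilon,b,\gamma_j)\le-c$ for an absolute $c>0$. This contradicts (S1.5) for small $\kappa$ and proves Claim 1.

### S1.5. Five Entries

Let $K=5$ and $\kappa=0$. We first show that $\epsilon>1/10$. Suppose not. Using $s=11/6$ and $\delta_j\le3/8-\epsilon$ in (S1.8),

$$B\le(1-\epsilon)(31+200\epsilon)/9\le5.1.$$

Also, $A$ is at most its value at $\epsilon=\min(b,1/10)$. As before, the endpoints with $b\le1/10$ are dominated by $\epsilon=b=1/10$, for both $A$ and $H$. At $\epsilon=1/10$, convexity in $b$ gives $A\le9/4$ on $[1/10,1/5]$ and $A\le1.87$ on $[1/5,3/8]$. Hence $\gamma_j\le0.443$ if $b\le1/5$, and $\gamma_j\le0.43$ otherwise.

Consider the second expression for $H$ at $\epsilon=1/10$. The sum of its last two terms is convex in $\delta$, so it can be bounded at the endpoints.

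- For $\gamma=0.443$ and $0\le\delta\le0.1$, this sum is below $-0.039$ and the first term is below $0.033$.
- For $\gamma=0.43$ and $0.1\le\delta\le0.275$, this sum is below $-0.051$ and the first term is below $0.050$.

With (S1.6) and convexity in $\epsilon$, this contradicts (S1.5). Thus all entries lie in $[1/10,3/8]$.

Suppose now that $a:=p_1>\epsilon$. We show that

$$w_{1j}\le(1+2a-2\epsilon)\,w_{5j},\qquad j=2,3,4.\tag{S1.10}$$

Since $0<1+2p_j-2a\le1$, this implies $w_{1j}(1+2p_j-2a)\le w_{5j}(1+2p_j-2\epsilon)$. The coefficient of $w_{15}$ is strictly smaller in $\lambda_1$ than in $\lambda_5$. So $\lambda_1<\lambda_5$, contrary to (S1.2).

To prove (S1.10), use the inner product $\langle x,y\rangle=\sum_kx_ky_k/p_k$. On the hyperplane $\sum_kx_k=0$, the density of $G$ is proportional to $e^{-|x|^2/2}$. The cone on which two given coordinates tie for the maximum is spanned by $r_k=\mathbf 1-5\mathbf e_k$ for the other three indices. For linearly independent $r$ and $x$,

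$$\int_0^\infty\!\!\int_0^\infty te^{-|ur+tx|^2/2}\,du\,dt=\frac{\sqrt{\pi/2}}{|x|^2\,(|r|+\langle r,x\rangle/|x|)}.$$

For unit vectors, this follows by integrating the $t$-derivative of the exponential and using the symmetry in $u$ and $t$. The general case follows by scaling.

Let $\{k,k'\}=\{2,3,4\}\setminus\{j\}$ and $\phi_i=|r_i|+\langle r_i,x\rangle/|x|$. Up to a common constant, $w_{1j}$ and $w_{5j}$ are the integrals of $1/(|x|^2\phi_5)$ and $1/(|x|^2\phi_1)$ over $x$ in the segment $[r_k,r_{k'}]$. It suffices to prove $\phi_1-\phi_5\le2(a-\epsilon)\phi_5$ there.

On the segment, $x_1=x_j=x_5=1$, so $|x|\ge\sum_i|x_i|\ge6$. The chord bound for $1/p$ on $[1/10,3/8]$ gives $\sum_i1/p_i\le110/3$. Since $|r_i|^2=\sum_{i'}1/p_{i'}+15/p_i$, we get $|r_1|^2<112$ and $|r_5|^2<187$. Therefore

$$\phi_1-\phi_5=\frac{a-\epsilon}{a\epsilon}\Big(\frac5{|x|}-\frac{15}{|r_1|+|r_5|}\Big)<0.215\,\frac{a-\epsilon}{a\epsilon}.$$

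The functional $y\mapsto(y_1+y_j)/2-y_5$ vanishes at $x$, equals $5$ at $r_5$, and has squared norm at most $a/2+\epsilon$. The squared distance from $r_5$ to the line $\mathbb Rx$ is thus at least $h^2=50/(a+2\epsilon)$. As $a+2\epsilon\le(1+a)/2\le11/16$, we have $h^2>72$. Consequently

$$\phi_5\ge|r_5|-\sqrt{|r_5|^2-h^2}\ge\frac{h^2}{\sqrt{187}+\sqrt{115}}>\frac{h^2}{24.4}.$$

Finally, $1/\epsilon+2/a\le1/\epsilon+8/(1-\epsilon)\le170/9$, so

$$2a\epsilon\phi_5>\frac{100}{24.4\,(1/\epsilon+2/a)}>0.216.$$

This proves (S1.10), Claim 2 and the theorem. ∎

## S2. Proof of Theorem 2

Write $s=\sum_is_i$. By (C1), each $s_i$ has order $1/(n_1\sqrt d)$.

For part (a), fix a network and label its attributes independently and uniformly from $\{1,\dots,5\}$. Then $X_i=\sum_va_{iv}\mathbf e_{e_v}$, where $a_{iv}=(A_{iv}^{[l]}-d_i^{[l]}\pi_v)/m^{[l]}$. Uniformly in $i$ and in the network,

$$\sum_va_{iv}=0,\qquad\sum_va_{iv}^2=(1+o(1))s_i^2,\qquad\max_v|a_{iv}|=o(s_i).$$

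By Lindeberg's theorem and the bounded second moments, $E\max_jX_{ij}=(c_*+o(1))s_i$. Summing over $i$ proves (a).

For part (b), first consider attribute labels in $\{1,\dots,k\}$. Put $\omega_{il}=d_i^{[l]}/(m^{[l]}s_i)^2$. These weights sum to one over $l$ and are bounded away from zero. Let $Y_i$ be centered Gaussian with covariance $\sum_l\omega_{il}\Sigma(p^{[l]})$.

**Lemma S2.** *Fix $k$ and $\xi>0$, and let $h_i\in[-1,1]^k$ be deterministic. For some $c>0$ and large $n_1$, with probability at least $1-e^{-cn_1}$, all attribute labelings satisfy*

$$\Big|\sum_i\max_j(X_{ij}+s_ih_{ij})-\sum_is_iE\max_j(Y_{ij}+h_{ij})\Big|\le\xi s.$$

*Proof.* First match the half-edges of each type uniformly at random, and fix a labeling. The half-edges matched to node $i$ can be coupled with a sample drawn with replacement. The coupling fails with probability $O(d/n_1)$, while $|X_{ij}|/s_i=O(\sqrt d)$. With replacement, $X_i/s_i$ has the covariance of $Y_i$, and its independent summands are $O(d^{-1/2})$. Lindeberg's theorem, applied along subsequences, shows that the expected difference in the lemma is $o(s)$ uniformly.

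A transposition in the matching of type $l$ changes the first sum by at most $2/m^{[l]}$. By Azuma's inequality, a deviation of $\xi s/2$ from its mean has probability at most $2e^{-c'n_1}$. There are only $k^N=e^{o(n_1)}$ labelings.

The null model is this model conditioned on having no multiple edges. We show that this event has probability $e^{-o(n_1)}$, using switchings in the manner of McKay (1984). Fix a type with $m$ edges and maximum degrees $\Delta,\Delta'$ on its two sides. By (C3), $\Delta\Delta'=o(n_1)$. Let $M_r$ count the matchings with $m-r$ distinct adjacent pairs.

In such a matching, choose a repeated edge $iv$ in at least $r$ ways. Then choose an edge $i'v'$ with $i'\not\sim v$ and $v'\not\sim i$ in at least $m-2\Delta\Delta'\ge m/2$ ways. Replacing them by $iv'$ and $i'v$ reduces $r$ by one or two, and each outcome arises in at most $m\Delta\Delta'$ ways. Hence

$$rM_r\le2\Delta\Delta'(M_{r-1}+M_{r-2}).$$

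The polynomial $f(x)=\sum_rM_rx^r$ therefore satisfies $f'\le2\Delta\Delta'(1+x)f$ on $[0,1]$. Thus $f(0)/f(1)\ge e^{-3\Delta\Delta'}$. ∎

**Lemma S3.** *We have $E\max Y_i\le c_*$. Along any sequence, with $k$ allowed to vary, $E\max Y_i\to c_*$ if and only if five labels have all attribute shares tending to $1/5$.*

*Proof.* Let $\bar p=\sum_l\omega_{il}p^{[l]}$. Then

$$\Sigma(\bar p)-\operatorname{Cov}(Y_i)=\sum_l\omega_{il}(p^{[l]}-\bar p)(p^{[l]}-\bar p)^T.\tag{S2.1}$$

So $E\max Y_i\le F(\bar p)\le c_*$. Also $E\max_{j>5}|Y_{ij}|\le(\sum_{j>5}\bar p_j)^{1/2}$, so labels of vanishing total share can be ignored uniformly in $k$. This proves the "if" direction.

Conversely, Theorem 1 shows that five entries of $\bar p$ tend to $1/5$. Pass to a subsequential limit of the weights and shares, which is supported on five labels. Let $Y$ be the limiting vector, and let $Y'$ be an independent centered Gaussian vector with covariance (S2.1). The nondecreasing function $t\mapsto E\max(Y+\sqrt t\,Y')$ equals $c_*$ at $0$ and at $1$. By (S1.1), its derivative at $1$ is $\frac12\sum_{j<j'}w_{jj'}\operatorname{Var}(Y'_j-Y'_{j'})$. This must vanish, and $\sum_jY'_j=0$, so $Y'=0$. Hence $p^{[l]}=\bar p$ for all $l$. ∎

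These lemmas prove statement 3. They also prove statement 1, and statement 2 for attribute shares, among assignments with at most $k$ labels. The tolerance $\zeta$ does not depend on $k$.

Next consider the central shares of such an assignment. Fix $l$ and one of its five large classes $j$. Apply Lemma S2 with $h_i=\pm t\beta_i\mathbf e_j$, where $\beta_i=sd_i^{[l]}/(s_im^{[l]})$ is bounded and $t$ is small. There are finitely many choices of $j$, $l$ and the sign. For five equal shares, the derivative of $E\max(Y_i+h)$ in $h_j$ at zero is $1/5$. Hence

$$Q(e)/Q_0\pm tq_j^{[l]}\le c_*\pm t/5+o(t)+\rho.$$

Here $\rho$ can be made arbitrarily small, uniformly in $k$, by reducing $\zeta$ and the tolerance in Lemma S2. Choosing $t$ first shows that $q_j^{[l]}$ is as close to $1/5$ as we wish.

Finally, we remove the bound on the number of labels by the random merging of Dinh and Thai (2013). Given any $e$, send each community independently to a uniform label in $\{1,\dots,k\}$, and call the result $e'$. Since $\sum_jX_{ij}=0$, we have $EQ(e')=(1-1/k)Q(e)$. Outside an exponentially unlikely event, every $e'$ satisfies $Q(e')\le(c_*+1/k)Q_0$. Taking $k$ large proves statement 1.

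For statement 2, let $\mu$ and $\mu'$ range over the $2(L-1)$ share vectors, and define

$$\Theta(e)=\sum_\mu\Psi(\mu)+\sum_{\mu,\mu'}\|\mu-\mu'\|_2^2.$$

This bounded quantity tends to zero exactly when five communities have all shares tending to $1/5$. Up to a constant, it is a fixed linear combination of probabilities that two or three independent edge ends lie in one community. So $E\Theta(e')=\Theta(e)+O(1/k)$.

Given $\xi'>0$, we have found $\zeta'$, independent of $k$, such that $Q(e')\ge(c_*-\zeta')Q_0$ implies $\Theta(e')\le\xi'$. Suppose $Q(e)\ge(c_*-1/k)Q_0$. The nonnegative variable $c_*+1/k-Q(e')/Q_0$ then has mean at most $3/k$. Markov's inequality gives $\Theta(e)\le\xi'+O(1/(k\zeta'))$. Take $\xi'$ small, then $k$ large and $\zeta\le1/k$. ∎

## S3. Proof of Theorem 3

Here $\pi_v=1/n_l$ for attributes of type $l$. For a partition $e$ of the attributes, put $T(e)=\sum_i\max_jX_{ij}$. Maximizers of $Q$ restrict to maximizers of $T$.

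Consider the auxiliary model in which the central nodes choose independent uniform neighbor sets of the prescribed sizes. Keep $\pi_v=1/n_l$, and let $\bar T(e)$ be the mean of $T(e)$ in this model.

Conditioning on equal column sums gives the null model. This event has probability at least $(n_1+1)^{-N}$, because equal column sums are the most likely ones. To see this, fix all but two columns of $A^{[l]}$. The number of completions is a binomial coefficient, which does not decrease when the two sums move closer together.

Azuma's inequality bounds the probability that $|T(e)-\bar T(e)|>x/(N\sqrt d)$ by $2\exp(-cx^2n_1/N^2)$. There are at most $N^N$ partitions. Under the null model, therefore,

$$\max_e|T(e)-\bar T(e)|=o_P\big(1/(N\sqrt d)\big).\tag{S3.1}$$

Fix a small $\xi$. By Theorem 2, we need only consider $e$ whose classes $1,\dots,5$ have shares within $\xi$ of $1/5$. Suppose the set $S$ of other attributes is nonempty. Let $\theta\in[1/N,5\xi]$ be its largest share, attained at type $l_0$. Form $e'$ by giving the members of $S$ independent uniform labels in $\{1,\dots,5\}$. We show that

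$$E\bar T(e')-\bar T(e)\ge c\theta/\sqrt d.\tag{S3.2}$$

With (S3.1), this shows that no such $e$ is a maximizer.

Fix a central node $i$ in the auxiliary model. Put $x_j=n_1d\,X_{ij}$ for the partition $e$, so an edge of type $l$ has weight $\alpha_l=n_1d/m^{[l]}\in[1/C,1]$. Let $M=\max_{j\le5}x_j$, let $r_l$ count the neighbors of type $l$ in $S$, and put $\mu=d\theta$. Given the neighbors in $S$, the counts in the five large classes have multinomial probabilities up to a uniform factor $1+o(1)$, since $d^2=o(n_l)$.

*The loss from dropping the small classes.* Let $U=(\sum_{j>5}x_j^2)^{1/2}+|\sum_{j>5}x_j|$. Since $\sum_jx_j=0$, the difference $\max_jx_j-M$ is at most $U$. It vanishes unless $\sum_lr_l\ge1$ and $|x_j|\le4U$ for all $j\le5$.

Given the neighbors in $S$, the last event has probability $O((U+1)^2/d)$. Indeed, the joint law of two class counts of type $l_0$ has atoms of size $O(1/d)$, provided at least $d/2$ neighbors of that type lie outside $S$. Otherwise $U\ge\sqrt d$ for small $\xi$, and the bound is trivial.

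Comparison with sampling with replacement gives $EU^2=O(\mu)$ and $EU^4=O(\mu+\mu^2)$. Hence $EU^3=O(\mu+\mu^{3/2})$. Also $P(\sum_lr_l\ge1)=O(\mu)$. Thus

$$E\max_jx_j-EM=O\big((\mu+\mu^{3/2})/d\big)=O(\theta+\theta^{3/2}\sqrt d).\tag{S3.3}$$

*The gain from relabeling.* Write $r=r_{l_0}$ and $\alpha=\alpha_{l_0}$. Let $B_j$ count those $r$ neighbors that receive label $j$. Average over the other new labels. By Jensen's inequality, the resulting mean of the largest score is at least

$$\frac15\sum_{j>5}x_j+\max_{j\le5}\{x_j+\alpha(B_j-r/5)\}.$$

The first term has mean zero. The mean of the second over $B$ is always at least $M$. Let $\mathcal E$ be the event that $x_1$ and $x_2$ are the two largest of $x_1,\dots,x_5$ and $|x_1-x_2|\le\alpha\sqrt r/2$. On $\mathcal E$, by symmetry of $B_1-B_2$, this mean exceeds $M$ by at least

$$\frac\alpha2E\big(|B_1-B_2|-\sqrt r/2\big)^+\ge c\sqrt r.$$

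The last bound follows from positivity for each $r\ge1$ and the central limit theorem.

Suppose $r\ge1$ and $|r_l-Er_l|\le\sqrt d$ for every $l$. With conditional probability at least $1/2$, the types other than $l_0$ contribute $O(\sqrt d)$ to each of $x_1,\dots,x_5$. Then at least $c\sqrt r\,d^{3/2}$ count vectors of type $l_0$ within $O(\sqrt d)$ of their mean realize $\mathcal E$. Each has probability at least $cd^{-2}$ by Stirling's formula. So $\mathcal E$ has conditional probability at least $c\sqrt{r/d}$.

Under the law size-biased by $r$, the variable $r-1$ is hypergeometric with mean within one of the original $Er$, and all $r_l$ have variance $O(\xi d)$. By Chebyshev's inequality, the conditions on the $r_l$ then hold with probability at least $1/2$ when $\xi$ is small. The expected gain over $EM$ is therefore at least $cEr/\sqrt d\ge c\theta\sqrt d$.

This constant does not depend on small $\xi$. For small $\xi$ and large $d$, the gain thus dominates (S3.3). Summing over $i$ and dividing by $n_1d$ proves (S3.2). ∎

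## S4. Proofs of the Corollaries

*Corollary 1.* The Newman–Girvan modularity equals

$$2Q(e)-\frac14\sum_j\big(p_j^{[2]}-q_j^{[2]}\big)^2.$$

The upper bound follows from Theorem 2. For the lower bound, divide the attributes into five classes with shares $1/5+o(1)$, and give each central node its best label. By Theorem 2, this assignment has $Q=(c_*+o_P(1))Q_0$ and central shares $1/5+o_P(1)$.

Moving $o_P(n_1)$ central nodes makes all differences of shares $O(1/n_1)$. In each class, move the nodes whose best scores are smallest. The five scores of a node sum to zero, so it loses at most five times its best score. The total loss is $o_P(Q_0)$. This gives the value, and statement 2 of Theorem 2 gives the structure. ∎

*Corollary 2.* Let $P$ be the given model, and let $P_0$ be the model with means $\rho_l$. By Chernoff's inequality, with $P$-probability tending to one all degrees are within a factor two of their $P_0$-means. Conditions (C1)–(C3) hold uniformly for such degrees.

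Let $\mathcal B$ be the event that the degrees have this property and some maximizer lacks five communities with all shares within $\xi$ of $1/5$. Given the degrees, $P_0$ is the null model, so $P_0(\mathcal B)\le e^{-cn_1}$ by Theorem 2. The relative entropy is $\mathrm{KL}(P\|P_0)=O(n_1d\theta^2)=o(n_1)$. The data processing inequality gives

$$P(\mathcal B)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{cn_1}\to0.\qquad∎$$
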